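# Federated Algorithm With Logarithmic Regret For Every Honest Coalition Under Strong Convexity: Fed-Pool

Claude

*Autonomous unpublished manuscript*

## 1 Federated Learning

### 1.1 Introduction

In Federated Learning (FL), $N$ nodes train models with the help of a server. A node gains from taking part when other nodes want roughly the same model, but it rarely knows which nodes these are. Call any set of nodes a *coalition*. Can one efficient algorithm serve every coalition about as well as a server that knew its membership and ignored everybody else?

We answer this question for online learning with $\mu$-strongly convex losses and stochastic gradients in $\mathbb R^d$. Let $G^2$ bound the mean squared norm of a gradient, and let $\sigma^2$ bound its second moment in any one direction. The ratio $G^2/\sigma^2$ can be as large as $d$.

If the members of a coalition $\mathcal C$ train separately for $T$ rounds, the standard bound on their total regret is $O(|\mathcal C|G^2\mu^{-1}\log T)$. We give a polynomial-time algorithm, *Fed-Pool*, under which every fixed coalition of honest nodes has total expected regret

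$$O\left(\frac{G^2+N\sigma^2L^2}{\mu}\,\log T\right),\qquad L=\log(d+N)+2\log T+4 .$$

Thus the coalition pays for $G^2$ only once, although its membership is unknown. An adversary may choose the losses and the active nodes. Any number of other nodes may lie, provided they do not see the honest reports of the current round. No separation between groups of nodes is assumed.

For $G^2=d\sigma^2$ and $T\ge d^2$, this bound on the worst coalition is optimal up to a factor $O(L^2)$. It is optimal up to a constant if also $d\ge NL^2$. We further give evidence, conditional on a hardness conjecture, that efficient algorithms cannot replace strong convexity by exp-concavity.

### 1.2 Applications of Federated Learning

Consider hospitals that fit the same regularised high-dimensional model. Some serve similar populations, and some have faulty records. Our guarantee applies to each group of reliable hospitals without anyone having to identify it. When the objectives are fixed and participation is full, it also gives a guarantee for each individual hospital (Corollary 2).

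### 1.3 Challenges in Federated Learning

Four difficulties have to be met together.

#### 1.3.1 Stragglers:

Some nodes are active much less often than others. Nodes active in the same round act simultaneously, so they cannot use one another's newest gradients.

#### 1.3.2 Non-IID data:

Objectives vary across nodes and over time. There may be no clusters to recover.

#### 1.3.3 Dishonest nodes:

Honest nodes may be a minority, so medians and trimmed means offer no protection.

#### 1.3.4 Computation and communication:

There are $2^N$ coalitions. We allow only polynomial time at the server, and one model and one gradient per active node per round.

## 2 Previous work on Federated Learning

Our starting point is *Fed-Exp* of Kesanapalli and Bharath [1]. There, each node deploys an exponentially weighted average of its peers' models, with the aim of exploiting unknown statistical similarity online. Its stated regret bound is of order $T^{3/2}$ under the suggested tuning, and its benchmark is the best single peer. We keep the weighted average, but compare with the best model for a coalition's pooled data.

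This benchmark comes from Awerbuch and Kleinberg [2] and from Christiano [3], whose work is the closest to ours. For $M$ experts and one active user per round, Christiano obtains regret $O(\sqrt{T(\log M+N)})$ for every honest coalition. He observes that his method becomes intractable for online convex optimisation and leaves that case open. We treat its strongly convex version, with logarithmic regret and simultaneous users.

Other lines of work need further structure. Clustered FL assumes separated clusters [4, 5]. Byzantine stochastic gradient descent assumes an honest majority with a common objective [6]. List-decodable learning permits a dishonest majority, but treats a batch of identically distributed honest data [7, 8]. Recent methods adapt to unknown similarity between fixed learning problems [9, 10, 11]. Online, collaboration need not help against worst-case gradients [12], although it does help against stochastic gradient noise [13]. We know of no earlier polynomial-time algorithm with the guarantee of Section 1.1.

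## 3 Online Learning

### 3.1 Background to Online Learning

An online learner chooses a model, suffers a loss, and then receives feedback. For a single learner with $\mu$-strongly convex losses, gradient descent has regret $O(G^2\mu^{-1}\log T)$ [14].

Suppose a known coalition $\mathcal C$ is active in every round and averages its gradients. The average has mean squared norm $O(G^2/|\mathcal C|+\sigma^2)$. The members' total regret is therefore $O((G^2+|\mathcal C|\sigma^2)\mu^{-1}\log T)$. This is the performance we try to approach without knowing $\mathcal C$.

### 3.2 Regret

Let $\mathcal S_t$ be the set of active nodes in round $t$. Let $\hat\theta_{i,t}$ be the model of node $i$ and $\mathcal L_{i,t}$ its loss. For a fixed coalition $\mathcal C$ and a fixed model $u$, define$$\mathcal R_T(\mathcal C,u)=\mathbb E\sum_{t=1}^T\ \sum_{i\in\mathcal C\cap\mathcal S_t}\big(\mathcal L_{i,t}(\hat\theta_{i,t})-\mathcal L_{i,t}(u)\big).$$

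The algorithm is told neither $\mathcal C$ nor $u$.

## 4 Fed-Pool

### 4.1 Motivation

Exponential weights can find a good model in a list, but cannot create one that is missing from it. Letting every node learn its own combination of all its peers would introduce $N^2$ parameters.

Instead, we split the linearised regret at an *anchor* $\Gamma$, a model that some node has already published:

$$\langle g,\hat\theta-u\rangle=\langle g,\hat\theta-\Gamma\rangle+\langle g,\Gamma-u\rangle. \tag{1}$$

Exponential weights control the first term. The second depends only on the sum of the coalition's gradients, and one matrix norm controls all $2^N$ such sums.

The key observation is that some published model is about as close to $u$ as the coalition's past models have been on average. With this anchor, strong convexity pays for the factor $\|\Gamma-u\|$. The anchor is chosen only in the proof.

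### 4.2 Problem Setting

- There are $N$ nodes and a trusted server, which knows $\mu$, $\sigma$ and $T\ge2$. Vector norms are Euclidean and matrix norms are operator norms.
- Models lie in a closed convex set $\Theta\subset\mathbb R^d$ of diameter at most $2\sigma/\mu$. This bound is automatic if a $\mu$-strongly convex loss has gradients of norm at most $\sigma$ throughout $\Theta$.
- In round $t$, an adversary who sees the past chooses $\mathcal S_t$ and the losses. The server learns $\mathcal S_t$ and sends each active node a model $\hat\theta_{i,t}\in\Theta$. Each then reports a vector $g_{i,t}$.
- Write $\mathbb E_{i,t}$ for expectation conditional on all earlier rounds, on this round's active set, losses and models, and on this round's reports from nodes $j<i$.
- Node $i$ is *honest* if its losses are $\mu$-strongly convex and, whenever it is active, $\bar g_{i,t}=\mathbb E_{i,t}g_{i,t}$ is a subgradient of $\mathcal L_{i,t}$ at $\hat\theta_{i,t}$, with

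$$\mathbb E_{i,t}\|g_{i,t}\|^2\le G^2,\qquad \mathbb E_{i,t}\,g_{i,t}g_{i,t}^\top\preceq\sigma^2I. \tag{2}$$

Other nodes may report arbitrary vectors. The conditioning is harmless if honest nodes draw fresh independent samples and their reports remain private until the round ends.

### 4.3 Algorithm

Set $\eta=2^{-18}\mu/\sigma^2$. Constants have not been optimised. The server keeps a pool $\mathcal P$ of published models, initially one arbitrary point of $\Theta$. For each node $i$ it also keeps:

- a count $n_i$, initially $0$, and a budget $\beta_i$, initially $1$;
- weights $\omega_{i\Gamma}$ for $\Gamma\in\mathcal P$, equal to $0$ when $\Gamma$ enters the pool, with total $\Omega_i$;
- vectors $U_i,W_i\in\mathbb R^d$, initially $0$.

Let $\gamma_i=(32N\sigma^2n_i)^{-1/2}$ and $H_n=\sum_{j=1}^n1/j$. Let $X$ have columns $\gamma_iU_i$, taken to be zero when $n_i=0$. Define

$$Z=\begin{pmatrix}0&X\\X^\top&-2\,\mathrm{diag}(H_{n_1},\dots,H_{n_N})\end{pmatrix}.$$

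**for** $t\in\{1,\dots,T\}$ **do**

**Step 1: Prepare.** For each $i\in\mathcal S_t$, increase $n_i$ by one and add $1/(T|\mathcal P|)$ to each $\omega_{i\Gamma}$. Let $\Pi$ be the orthogonal projector onto the span of $W_1,\dots,W_N$. Compute

$$\frac{e^Z}{\operatorname{tr}e^Z}=\begin{pmatrix}B&P\\P^\top&A\end{pmatrix},$$

and write $P_i$ for column $i$ of $P$.

**Step 2: Deploy.** For each $i\in\mathcal S_t$, send the Euclidean projection $\hat\theta_{i,t}$ onto $\Theta$ of

$$\tilde\theta_i=\frac{\sum_\Gamma\omega_{i\Gamma}\Gamma}{\Omega_i}-\frac{2N\gamma_i(1+\Omega_i)}{\eta\,\Omega_i}\,\Pi P_i .$$

Let $\nu_i$ be the unit vector along $\tilde\theta_i-\hat\theta_{i,t}$, or zero if the two points coincide. Set

$$\pi_{i\Gamma}=\frac{\omega_{i\Gamma}}{1+\Omega_i},\qquad p_{i\Gamma}=32\eta^2\sigma^2\|\hat\theta_{i,t}-\Gamma\|^2,\qquad q_i=\frac14\sum_\Gamma\pi_{i\Gamma}p_{i\Gamma}+\frac{1+NA_{ii}}{n_i},$$

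and add $2q_i$ to $\beta_i$.

**Step 3: Screen.** Start with the $d\times d$ matrix $Q=0$, and process the reports in increasing order of $i$. Set

$$\tilde g_i=g_{i,t}-\min\{0,\langle g_{i,t},\nu_i\rangle\}\nu_i,\qquad h_i=\gamma_i\Pi\tilde g_i,\qquad r_{i\Gamma}=\eta\langle\tilde g_i,\hat\theta_{i,t}-\Gamma\rangle.$$

Let $\lambda$ attain the minimum in

$$\varphi(Q)=\min_{\lambda\ge1,\ \lambda>\|Q\|}\big\{N(\lambda-1)-\log\det(I-Q/\lambda)\big\},$$

and compute

$$\delta_i=4h_i^\top(\lambda I-Q)^{-1}h_i,\qquad \zeta_i=2\sum_\Gamma\pi_{i\Gamma}r_{i\Gamma}^2+Nh_i^\top Bh_i+NA_{ii}\delta_i .$$

- **if** $\delta_i\le1$ and $\zeta_i\le\beta_i/2$, accept the report. Set $\hat g_{i,t}=\tilde g_i$ and subtract $\zeta_i$ from $\beta_i$. If $h_i\ne0$, add $2h_ih_i^\top/\delta_i$ to $Q$.
- **else** reject it. Set $\hat g_{i,t}=0$ and reset all the $r_{i\Gamma}$ to $0$.

**Step 4: Update.** For each $i\in\mathcal S_t$, set

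$$\omega_{i\Gamma}\leftarrow\omega_{i\Gamma}\,e^{\min\{1,\ r_{i\Gamma}-p_{i\Gamma}\}},\qquad U_i\leftarrow U_i+\Pi\hat g_{i,t},\qquad W_i\leftarrow W_i+(I-\Pi)\hat g_{i,t}.$$

If $n_i\in\{1,2,4,\dots\}$, add to $\mathcal P$ the average of the $n_i$ models deployed by node $i$ so far.

### 4.4 Explanation

The deployed model is an exponentially weighted average of published models, plus a correction. The correction is chosen so that the first-order changes in the weights and in $\log\operatorname{tr}e^Z$ offset each other, whatever the node reports.

What remains is the second-order cost $\zeta_i$, which the node pays from its own budget. Honest nodes can almost always afford it. Dishonest nodes can do no more harm than they have paid for.

The split between $U_i$ and $W_i$ keeps extra logarithms away from $G^2$. Each increment of $W_i$ is orthogonal to all the current $W_j$, so their sums grow slowly by Pythagoras' theorem. Only the remaining part, which has dimension at most $N$ in each round, needs active control.

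The pool has $O(N\log T)$ members, $Z$ has rank at most $2N$, and $Q$ has rank at most $N$. A round therefore costs $O(dN^2\log T+N^4)$ operations, plus one projection per active node. We work in real arithmetic, with cubic-cost eigendecomposition and exact one-dimensional minimisation.

Several ingredients are borrowed:

- Cutkosky and Orabona [15] handle constraints by modifying gradients, and obtain logarithmic regret for one learner by recentring at its average iterate.
- The quadratic penalty in the weights follows MetaGrad [16], and the small added weights follow fixed share [17].
- Matrix exponential potentials are standard in online matrix prediction [18].
- The numbers $\delta_i$ adapt the barrier method of [19].

### 4.5 Theoretical Guarantees

Recall that $L=\log(d+N)+2\log T+4$. Our main result is the following.

**Theorem 1.** *Regret Bound of Fed-Pool.* *There is an absolute constant $c$ such that, in the setting of Section 4.2, every set $\mathcal C$ of honest nodes and every $u\in\Theta$ satisfy*

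$$\mathcal R_T(\mathcal C,u)+\frac\mu4\,\mathbb E\sum_{t=1}^T\sum_{i\in\mathcal C\cap\mathcal S_t}\|\hat\theta_{i,t}-u\|^2\ \le\ \mathcal B:=\frac c\mu\,(G^2+N\sigma^2L^2)\log T.$$

*Nothing is assumed about the nodes outside $\mathcal C$, beyond their appearance in the conditioning in (2).*

For fixed objectives, each member obtains the coalition's speedup.

**Corollary 2.** *Speedup for Each Node.* *Suppose the nodes of $\mathcal C$ are honest, always active, and have fixed losses $\mathcal L_j$. Let $i\in\mathcal C$, and suppose $\mathcal L_j-\mathcal L_i$ is $\Delta$-Lipschitz for every $j\in\mathcal C$. From the nodes' average models and $T$ further gradients of its own, node $i$ can compute $\theta$ with*

$$\mathbb E\,\mathcal L_i(\theta)-\min_\Theta\mathcal L_i\le O\left(\frac{(G^2+N\sigma^2L^2)\log T}{\mu|\mathcal C|T}\right)+\frac{\Delta^2}\mu .$$

*It needs to know neither $\mathcal C$ nor $\Delta$.*

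Both $G^2$ and $N\sigma^2$ must appear in Theorem 1.

**Theorem 3.** *Lower Bound.* *Let $G^2=d\sigma^2$, and let $\Theta$ be the ball of radius $\sigma/(4\mu)$ about the origin. For every algorithm there are an instance, with all nodes honest and always active, and a model $u\in\Theta$ such that*

$$\mathcal R_T(\{1,\dots,N\},u)\ge\max\left\{\frac{G^2}{4\mu}\log\Big(1+\frac{NT}{80d}\Big),\ \frac{N\sigma^2}{48\mu}\log\Big(1+\frac T2\Big)\right\}.$$

The proofs are in the Appendix. We turn next to the role of strong convexity.

### 4.6 Limits of Efficient Collaboration

For a single learner, exp-concavity suffices for efficient logarithmic regret [14]. Consider the losses $(\langle\theta,x\rangle-y)^2$ with $\Theta=[-1,1]^d$, $\|x\|_1\le1$ and $y=\pm1$. Let one node be active per round, and let it reveal its example.

With unlimited computation, every coalition can have regret $O(N+d\log T)$, whatever $\mu$ is. To see this, use one specialist [20] for each coalition and each point of a grid of mesh $1/T$, awake when a member of the coalition is active. The loss is $1/8$-exp-concave, so the regret to a specialist is at most eight times the logarithm of their number. The next theorem suggests that this is unattainable in polynomial time.

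**Theorem 4.** *Evidence for a Computational Gap.* *Fix $0<\kappa<1/4$. Let $N=d=n\to\infty$ and $T=n\lfloor n^{2\kappa}/\log n\rfloor$. There are laws $\mathbb P$ and $\mathbb Q$ on sequences of $T$ such examples with the following properties.*

1. *$\mathbb P$ is a mixture of instances with honest nodes, on each of which Theorem 1 gives $\mathcal B=O(n^{1+\kappa}\log^3n)$.*
2. *Suppose an algorithm has $\mathcal R_T(\mathcal C,u)\le n^{1+\kappa}/(100\log n)$ for all $\mathcal C,u$ on these instances. Then one run of it distinguishes $\mathbb P$ from $\mathbb Q$ with advantage at least $1/8-o(1)$.*
3. *If $F$ is a sum of functions of at most $n^{1-4\kappa}$ examples each, then $|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}$.*

These three statements are unconditional. The third is the usual low-degree evidence [21] for the conjecture that no polynomial-time test distinguishes the two laws with constant advantage. We do not prove that conjecture.

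If it holds, Fed-Pool is optimal on these instances among polynomial-time algorithms, up to logarithms, while exponential time achieves regret $O(n\log n)$.

## 5 Conclusion

For strongly convex losses, one efficient algorithm gives every honest coalition polylogarithmic expected regret, under adversarial participation and a dishonest majority. When $G^2\ge N\sigma^2L^2$, its bound has the same order as that of gradient descent run by a coalition that knows its members.

It remains open to remove the factor $L^2$, to handle attackers who see current reports, and to derive the gap in Section 4.6 from a standard hardness assumption. Our guarantees do not cover non-convex networks.

## 6 Appendix

We use three standard facts.

- For symmetric matrices, $\operatorname{tr}e^{Z+Y}\le\operatorname{tr}(e^Ze^Y)$ (Golden–Thompson).
- The function $Z\mapsto\log\operatorname{tr}e^Z$ is convex, with gradient $e^Z/\operatorname{tr}e^Z$.
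- If $\bar a_m$ is the mean of nonnegative numbers $a_1,\dots,a_m$, then $\sum_m\bar a_m^2\le4\sum_ma_m^2$ (Hardy).

For all real $z$ we have $e^{\min\{1,z\}}\le1+z+z^2$ and $\min\{1,z\}\ge z-z_+^2/4$. The diameter bound gives $0\le p_{i\Gamma}\le1/4$. For such $p$ and every real $r$, it follows that

$$e^{\min\{1,r-p\}}\le1+r+2r^2-p/2,\qquad \min\{1,r-p\}\ge r-p-r^2/4. \tag{3}$$

Since $\nu_i$ is an outward normal of $\Theta$ at $\hat\theta_{i,t}$, every report satisfies

$$\langle\tilde g_i,\hat\theta_{i,t}-\tilde\theta_i\rangle\le0,\qquad \langle\tilde g_i,\hat\theta_{i,t}-u\rangle\ge\langle g_{i,t},\hat\theta_{i,t}-u\rangle\quad(u\in\Theta). \tag{4}$$

Also $\|\tilde g_i\|\le\|g_{i,t}\|$ and $|\langle\tilde g_i,v\rangle|\le|\langle g_{i,t},v\rangle|+|\langle g_{i,t},\nu_i\rangle|\,\|v\|$. So for an honest node,

$$\mathbb E_{i,t}\|\tilde g_i\|^2\le G^2,\qquad\mathbb E_{i,t}\,\tilde g_i\tilde g_i^\top\preceq4\sigma^2I. \tag{5}$$

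The same bounds hold for $\hat g_{i,t}$, which equals either $\tilde g_i$ or zero.

### 6.1 Screening

**Lemma 5.** *In any round, let $E$ be the $d\times N$ matrix with columns $h_i$ for accepted reports and zero elsewhere. Let $D$ be diagonal, with entries $\delta_i$ for accepted reports and zero elsewhere. Then $E^\top E\preceq D\preceq I$. For an honest active node, $\mathbb E_{i,t}\delta_i\le1/n_i$ and $\mathbb E_{i,t}\zeta_i\le q_i$.*

*Proof.* Write $R=(\lambda I-Q)^{-1}$. An update of $Q$ has $2h_i^\top Rh_i/\delta_i=1/2$. For the current $\lambda$, it therefore keeps $\lambda I-Q$ positive definite and halves its determinant. Hence $\varphi$ increases by at most $\log2$.

Initially $\varphi=0$, so at the end of the round $\varphi\le N\log2$. As $-\log\det(I-Q/\lambda)\ge0$, the final minimiser satisfies $\|Q\|<\lambda<2$. Thus $\sum h_ih_i^\top/\delta_i\preceq I$, where the sum is over the nonzero columns of $E$. This is equivalent to $E^\top E\preceq D$. The acceptance rule gives $D\preceq I$.

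At a minimiser, the derivative in $\lambda$ is nonnegative, which means $\operatorname{tr}(R-I/\lambda)\le N$. Since $R\succeq I/\lambda$ and $\Pi$ has rank at most $N$, we get $\operatorname{tr}(\Pi R)\le2N$. The matrix $R$ is determined by earlier reports, and (5) gives

$$\mathbb E_{i,t}\,h_ih_i^\top\preceq\frac{\Pi}{8Nn_i}.$$

Therefore $\mathbb E_{i,t}\delta_i\le1/n_i$. Likewise $\operatorname{tr}B\le1$ gives $N\mathbb E_{i,t}h_i^\top Bh_i\le1/(8n_i)$. Finally, (5) gives $2\mathbb E_{i,t}r_{i\Gamma}^2\le p_{i\Gamma}/4$. Adding these bounds yields $\mathbb E_{i,t}\zeta_i\le q_i$. □

### 6.2 The potential function

Define $\Psi=\log\operatorname{tr}e^Z$ and

$$\Phi=N\Psi+\sum_{i=1}^N\log(1+\Omega_i)+\sum_{i=1}^N\beta_i .$$

**Lemma 6.** *For arbitrary reports, at the end of every round,*

$$\|X\|\le2L,\qquad\sum_i\log(1+\Omega_i)\le NL,\qquad0<\beta_i\le NL.$$

*Proof.* We bound the change of each part of $\Phi$ during one round.

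*The matrix in Step 1.* Increasing the counts shrinks some columns of $X$. The function $\Psi$ is convex in the scale of a column. It is also even in that scale, because changing the sign of a column conjugates $Z$ by a diagonal sign matrix. So shrinking columns does not increase $\Psi$.

The diagonal entry of each active node then decreases by $2/n_i$. By convexity, using the gradient at the resulting matrix, $\Psi$ decreases by at least $\sum_{i\in\mathcal S_t}2A_{ii}/n_i$.

*The matrix in Step 4.* This step adds $Y=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$ to $Z$. Lemma 5 gives $\|Y\|\le1$, so $e^Y\preceq I+Y+Y^2$. By Golden–Thompson and Lemma 5, $\Psi$ increases by at most

$$2\operatorname{tr}(P^\top E)+\operatorname{tr}(BEE^\top)+\operatorname{tr}(AE^\top E)\le\sum_{i\text{ accepted}}\big(2\langle P_i,h_i\rangle+h_i^\top Bh_i+A_{ii}\delta_i\big).$$

*The weights.* For an active node, Steps 1 and 4 and inequality (3) increase $\log(1+\Omega_i)$ by at most

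$$\frac1T+\sum_\Gamma\pi_{i\Gamma}\Big(r_{i\Gamma}+2r_{i\Gamma}^2-\frac{p_{i\Gamma}}2\Big).$$

*The total.* By Step 2 and (4), the linear terms of an accepted report add up to

$$\sum_\Gamma\pi_{i\Gamma}r_{i\Gamma}+2N\langle P_i,h_i\rangle=\frac{\eta\,\Omega_i}{1+\Omega_i}\langle\tilde g_i,\hat\theta_{i,t}-\tilde\theta_i\rangle\le0,$$

where $\Omega_i$ has its value from Step 2. The quadratic terms add up to $\zeta_i$, which is subtracted from the budget. A rejected report contributes neither kind of term. Thus each active node increases $\Phi$ by at most

$$\frac1T-\frac{2NA_{ii}}{n_i}-\frac12\sum_\Gamma\pi_{i\Gamma}p_{i\Gamma}+2q_i=\frac1T+\frac2{n_i}.$$

Initially $\Phi=N\log(d+N)+N$. Summing over rounds gives

$$\Phi\le N\big(\log(d+N)+2+2H_T\big)\le NL.$$

Budgets stay positive by the acceptance rule. Also $\Psi\ge\lambda_{\max}(Z)\ge0$, since $Z$ has a zero diagonal block. So each of the three parts of $\Phi$ is at most $NL$. Finally, $\|X\|\le\lambda_{\max}(Z)+2H_T\le2L$. □

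### 6.3 Honest reports

**Lemma 7.** *The expected number of rejected reports of an honest node is at most $3L$.*

*Proof.* By Lemma 5 and Markov's inequality, the expected number of rounds with $\delta_i>1$ is at most $H_T$.

In an active round, let $\beta^-$ and $\beta^+$ be the initial and final budgets, and let $\beta=\beta^-+2q_i$. Then $\log\beta-\log\beta^-\ge2q_i/\beta$.

If $\zeta_i\le\beta/2$, then $\log\beta^+\ge\log\beta-2\zeta_i/\beta$. Otherwise $\beta^+=\beta$ and $1<2\zeta_i/\beta$. In both cases,

$$\mathbf 1\{\zeta_i>\beta/2\}\le\log\beta^+-\log\beta^-+\frac{2(\zeta_i-q_i)}\beta .$$

The last term has nonpositive conditional mean. The logarithms telescope to at most $\log(NL)$, by Lemma 6. The total is at most $H_T+\log(NL)\le3L$. □

Fix a set $\mathcal C$ of honest nodes. Call $(i,t)$ a *visit* if $i\in\mathcal C\cap\mathcal S_t$. Let $n(t)$ be the number of visits up to round $t$, and let $v(t)$ be the sum of their vectors $\hat g$.

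**Lemma 8.** *For every stopping time $\tau\le T$ with respect to the history of completed rounds,*

$$\mathbb E\|v(\tau)\|^2\le(4G^2+272N\sigma^2L^2)\,\mathbb E\,n(\tau).$$

*Proof.* We have $v(t)=\sum_{i\in\mathcal C}U_i+\sum_{i\in\mathcal C}W_i$. By the definition of $X$ and Lemma 6,

$$\Big\|\sum_{i\in\mathcal C}U_i\Big\|^2\le\|X\|^2\cdot32N\sigma^2n(t)\le128N\sigma^2L^2n(t).$$

In each round, the increment of $\sum_{i\in\mathcal C}W_i$ is orthogonal to its previous value. Its squared norm therefore grows by at most $\|\sum_{i\in\mathcal C\cap\mathcal S_t}\hat g_{i,t}\|^2$.

Suppose the round has $k$ visits. By (5), each conditional mean $\mathbb E_{i,t}\hat g_{i,t}$ has norm at most $2\sigma$. The centred vectors are martingale differences with second moments at most $G^2$. So the conditional expected growth is at most

$$2kG^2+2(2\sigma k)^2\le k(2G^2+8N\sigma^2).$$

The event $t\le\tau$ is determined before round $t$, so we may sum up to $\tau$. Combining the two parts by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ proves the lemma. □

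### 6.4 Proof of Theorem 1

Fix $u\in\Theta$. List the distances $\|\hat\theta_{i,t}-u\|$ of all visits in time order as $a_1,a_2,\dots$, followed by zeros. Put $V=\sum_ma_m^2$. Strong convexity gives

$$\mathcal L_{i,t}(\hat\theta_{i,t})-\mathcal L_{i,t}(u)\le\langle\bar g_{i,t},\hat\theta_{i,t}-u\rangle-\frac\mu2\|\hat\theta_{i,t}-u\|^2 .$$

It therefore suffices to prove

$$\mathbb E\sum_{\text{visits}}\langle\bar g_{i,t},\hat\theta_{i,t}-u\rangle\le\frac\mu4\,\mathbb EV+\mathcal B. \tag{6}$$

**Epochs.** Let $m_k=2^kN$. Let $t_k$ be the first round with $n(t)\ge m_k$, or $T$ if there is none. A round has at most $N$ visits. Hence $n(t_k)\le2m_k$ and $n(t_{k+1})\le3m_k$, and $t_{k^*}=T$ for $k^*=\lceil\log_2T\rceil$.

For $0\le k<k^*$, epoch $k$ consists of the rounds $t_k<t\le t_{k+1}$. It contains at most $2m_k$ visits. There are at most $2N$ visits before epoch $0$. Since $\|\bar g_{i,t}\|\le\sigma$, these contribute at most $4N\sigma^2/\mu$ to (6). From now on, sums run over the visits in epochs.

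**Anchors.** If $t_k<T$, let $\Gamma_k$ be a pool member closest to $u$ at the end of round $t_k$, and put $\rho_k=\|\Gamma_k-u\|$. Otherwise put $\rho_k=0$. We claim that

$$\sum_km_k\rho_k^2\le128\,V. \tag{7}$$

Suppose $t_k<T$. By that round, each $j\in\mathcal C$ with $n_j>0$ has published the average of its first $n_j'$ models, for some $n_j'>n_j/2$. By the triangle inequality, $n_j'\rho_k$ is at most the sum of the distances of these models from $u$. Summing over $j$ gives

$$\frac{m_k\rho_k}2\le a_1+\dots+a_{2m_k}.$$

Hence $\rho_k\le8\bar a_m$ for each of the $2m_k$ indices with $2m_k<m\le4m_k$. These ranges are disjoint. Hardy's inequality gives $\sum_k2m_k\rho_k^2\le64\cdot4V$, which is (7).

**Rejections.** Consider a visit at distance $a$ from $u$, with conditional rejection probability $w$. By (4), (5) and Cauchy–Schwarz,

$$\langle\bar g_{i,t},\hat\theta_{i,t}-u\rangle-\mathbb E_{i,t}\langle\hat g_{i,t},\hat\theta_{i,t}-u\rangle\le2\sigma a\sqrt w\le\frac\mu{16}a^2+\frac{16\sigma^2}\mu w.$$

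By Lemma 7, replacing $\bar g$ by $\hat g$ in (6) costs at most

$$\frac\mu{16}\,\mathbb EV+\frac{48N\sigma^2L}\mu . \tag{8}$$

We now apply the split (1), with anchor $\Gamma_k$ in epoch $k$.

**Regret to the anchors.** At a node's first visit in epoch $k$, Step 1 makes its weight on $\Gamma_k$ at least $1/(T|\mathcal P|)$. This is at least $e^{-L}$, because $|\mathcal P|\le3NT$. Later executions of Step 1 only increase that weight. Applying Lemma 6 at the end of the epoch gives

$$\sum_{\text{visits in epoch }k}\min\{1,\ r_{i\Gamma_k}-p_{i\Gamma_k}\}\le\sum_{i\in\mathcal C}\big(L+\log(1+\Omega_i)\big)\le2NL.$$

Here $r_{i\Gamma_k}=\eta\langle\hat g_{i,t},\hat\theta_{i,t}-\Gamma_k\rangle$ is the value used in Step 4. The epoch of a round and its anchor are determined before the round begins. So (5) gives

$$\mathbb E_{i,t}\big(p_{i\Gamma_k}+r_{i\Gamma_k}^2/4\big)\le33\eta^2\sigma^2\|\hat\theta_{i,t}-\Gamma_k\|^2 .$$

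By (7),

$$\sum\|\hat\theta_{i,t}-\Gamma_k\|^2\le2V+4\sum_km_k\rho_k^2\le514V.$$

Use the second inequality in (3), sum over epochs, and divide by $\eta$. Since $33\cdot514\,\eta\sigma^2\le\mu/8$, we obtain

$$\mathbb E\sum\langle\hat g_{i,t},\hat\theta_{i,t}-\Gamma_k\rangle\le\frac\mu8\,\mathbb EV+\frac{2NLk^*}\eta . \tag{9}$$

**Regret of the anchors.** The remaining term in epoch $k$ is

$$\langle v(t_{k+1})-v(t_k),\Gamma_k-u\rangle\le\frac{\mu m_k\rho_k^2}{2048}+\frac{1024}{\mu m_k}\big(\|v(t_k)\|^2+\|v(t_{k+1})\|^2\big).$$

The $t_k$ are stopping times, and $n(t_k)+n(t_{k+1})\le5m_k$. By (7) and Lemma 8,

$$\mathbb E\sum\langle\hat g_{i,t},\Gamma_k-u\rangle\le\frac\mu{16}\,\mathbb EV+\frac{5120\,k^*}\mu(4G^2+272N\sigma^2L^2). \tag{10}$$

Add (8), (9), (10) and the cost of the initial visits. The coefficients of $\mathbb EV$ sum to $\mu/4$. All other terms are $O((G^2+N\sigma^2L^2)\mu^{-1}\log T)$. This proves (6). □

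### 6.5 Proof of Corollary 2

Let $u$ minimise $\mathcal L_i$. For $j\in\mathcal C$ and $\theta\in\Theta$, the Lipschitz assumption gives

$$\mathcal L_i(\theta)-\mathcal L_i(u)\le\mathcal L_j(\theta)-\mathcal L_j(u)+\frac\mu4\|\theta-u\|^2+\frac{\Delta^2}\mu .$$

Let $\bar\theta_j$ be the average model of node $j$, omitting nodes that were never active. By Theorem 1 and convexity,

$$\mathbb E\min_j\mathcal L_i(\bar\theta_j)-\mathcal L_i(u)\le\frac{\mathcal B}{|\mathcal C|T}+\frac{\Delta^2}\mu .$$

Condition on the first $T$ rounds. Node $i$ gives each $\bar\theta_j$ weight one. For $T$ steps, it draws a gradient $g$ at the weighted average $\theta_s$ and multiplies weight $j$ by $e^{\min\{1,r_j-p_j\}}$, where

$$r_j=\eta\langle g,\theta_s-\bar\theta_j\rangle,\qquad p_j=32\eta^2\sigma^2\|\theta_s-\bar\theta_j\|^2.$$

The weighted mean of the $r_j$ is zero. By (2) and (3), the total weight is a supermartingale, so each final log-weight has mean at most $\log N$.

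By (2), (3) and strong convexity, the conditional mean increment of log-weight $j$ is at least $\eta(\mathcal L_i(\theta_s)-\mathcal L_i(\bar\theta_j))$. The average of the $\theta_s$ therefore has expected loss at most $\min_j\mathcal L_i(\bar\theta_j)+(\log N)/(\eta T)$. The last term is absorbed in the stated bound. □

### 6.6 Proof of Theorem 3

For each bound we draw an instance at random, and bound the average regret from below.

**First bound.** Let $a=\sigma/(4\mu\sqrt d)$. Draw the coordinates of $u$ independently with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$.

Every loss is $\frac\mu2\|\theta-u\|^2$, and every gradient has independent $\mathcal N(0,\sigma^2I/2)$ noise. Condition (2) holds. Each report has Fisher information $2\mu^2/\sigma^2$ about each coordinate.

The van Trees inequality [22] bounds mean squared error below by the reciprocal of the sum of the prior and data informations. Hence

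$$\mathbb E\|\hat\theta_{i,t}-u\|^2\ge\frac{d\sigma^2}{\mu^2\big(2N(t-1)+16\pi^2d\big)}.$$

The average regret is thus at least

$$\frac{G^2}{4\mu}\sum_{t=1}^T\frac N{N(t-1)+80d}\ge\frac{G^2}{4\mu}\log\Big(1+\frac{NT}{80d}\Big).$$

**Second bound.** Let $a=\sigma/(4\mu)$ and draw $p$ uniformly from $[0,1]$. Given $p$, draw independent signs $y_t$ with $\Pr(y_t=1)=p$. In round $t$, all nodes have the loss $\frac\mu2\|\theta-ay_te_1\|^2$ and report exact gradients. Take $u=a(2p-1)e_1$.

Each visit has expected regret $\frac\mu2\mathbb E\|\hat\theta_{i,t}-u\|^2$. After $t-1$ signs, the expected posterior variance of $p$ is $1/(6(t+1))$. So each visit costs at least $\sigma^2/(48\mu(t+1))$. Summing gives the second bound. □

### 6.7 Proof of Theorem 4

The construction combines a weak matrix signal with a tensor signal, in the spirit of the spiked matrix-tensor model [23].

Put $\varepsilon=n^{-\kappa}$ and $b=\lfloor n^{2\kappa}/\log n\rfloor$. Each node receives $b$ examples, on a fixed schedule. An example consists of indices $j,j'\in\{1,\dots,n\}$ and signs $\xi,\xi',y$. Its covariate is $x=(\xi e_j+\xi'e_{j'})/2$. Under $\mathbb Q$, all these variables are independent and uniform.

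Under $\mathbb P$, draw $u\in\{\pm1\}^n$ uniformly. Independently give each node a type $\tau_i\in\{1,-1,0\}$, with probabilities $1/4,1/4,1/2$. Put $s_i=2\tau_i^2-1$, $\alpha=\xi u_j$ and $\alpha'=\xi'u_{j'}$. Given $(u,\tau)$, the examples are independent, and those of node $i$ have density $1+\phi$ with respect to $\mathbb Q$, where

$$\phi=-(1-\varepsilon)s_i\alpha\alpha'+\frac\varepsilon4\tau_iy(\alpha+\alpha').$$

This density is positive. Given $(u,\tau)$, the conditional mean of the label is $m=\tau_i\langle u,x\rangle/2$. If $\tau_i\ne0$, then $\Pr(\alpha=\alpha')=\varepsilon/2$, and so $\mathbb Em^2=\varepsilon/8$.

**Part 1.** For node $i$, direct calculation gives

$$\mathbb E\,xx^\top=\frac1{2n}\Big(I-(1-\varepsilon)s_i\frac{uu^\top}n\Big).$$

Its eigenvalues lie between $\varepsilon/(2n)$ and $1/n$. Take $\mathcal L_{i,t}$ to be the expected squared loss, with report $2(\langle\hat\theta_{i,t},x\rangle-y)x$. Section 4.2 then holds with $\mu=\varepsilon/n$, $G^2=16$ and $\sigma^2=16/n$. Substituting these values gives the claim.

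**Part 2.** Let $\hat y_t\in[-1,1]$ be the algorithm's predictions, and put $J=\sum_t(2y_t\hat y_t-\hat y_t^2)$. This is $T$ minus its total loss. The test chooses $\mathbb P$ when $J\ge\varepsilon T/64$.

Under $\mathbb Q$, each label is a fresh uniform sign. Since $\cosh z\le e^{z^2/2}$, we get $\mathbb Ee^{J/2}\le1$. The test therefore chooses $\mathbb P$ with probability $o(1)$.

Under $\mathbb P$, apply the regret guarantee to the three coalitions given by the types, with comparators $u/2$, $-u/2$ and $0$. Their total expected loss is $T-\varepsilon T/16$. For large $n$, each of the three regrets is at most $\varepsilon T/96$. Hence $\mathbb EJ\ge\varepsilon T/32$.

Given $(u,\tau)$ and the past, each summand of $J$ lies in $[-3,1]$ and has mean at most $\mathbb Em^2\le\varepsilon/8$. So $J\le\varepsilon T/8+M$, for a martingale sum $M$ with $\mathbb E|M|\le2\sqrt T=o(\varepsilon T)$. Consequently

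$$\frac{\varepsilon T}{32}\le\frac{\varepsilon T}{64}+\frac{\varepsilon T}8\,\mathbb P\Big(J\ge\frac{\varepsilon T}{64}\Big)+o(\varepsilon T).$$

The test thus chooses $\mathbb P$ with probability at least $1/8-o(1)$.

**Part 3.** The likelihood ratio is $\Lambda=\mathbb E_{u,\tau}\prod_t(1+\phi_t)$. Each $\phi_t$ has mean zero under $\mathbb Q$. So the terms of this product that correspond to different sets of examples are orthogonal.

Let $\Lambda_{\le D}$ be the projection of $\Lambda$ onto sums of functions of at most $D=\lfloor n^{1-4\kappa}\rfloor$ examples. Take an independent copy $(u',\tau')$, and put $\chi=\langle u,u'\rangle/n$. For an example $t$ of node $i$, set

$$z_t=\mathbb E_{\mathbb Q}[\phi_t\phi_t']=(1-\varepsilon)^2s_is_i'\chi^2+\frac{\varepsilon^2}8\tau_i\tau_i'\chi .$$

Every mixed moment of the $z_t$ is nonnegative, since it is the squared norm of an expected tensor product of the $\phi_t$. Therefore

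$$\|\Lambda_{\le D}-1\|_{L^2(\mathbb Q)}^2=\sum_{1\le|I|\le D}\mathbb E\prod_{t\in I}z_t\le\sum_{k=1}^D\frac{\mathbb E(\sum_tz_t)^k}{k!}.$$

By Khintchine's inequality, a sum of $n$ independent symmetric variables in $[-1,1]$ has $L^k$ norm at most $\sqrt{kn}$. Apply this to $\langle s,s'\rangle$, $\langle\tau,\tau'\rangle$ and $n\chi$. As $\chi$ is independent of the types,

$$\Big\|\sum_tz_t\Big\|_k\le bk\big(2\sqrt{k/n}+\varepsilon^2\big)\le\frac{3k}{\log n}\qquad(k\le D).$$

Using $k!\ge(k/e)^k$, we get

$$\|\Lambda_{\le D}-1\|^2_{L^2(\mathbb Q)}\le\sum_{k\ge1}\Big(\frac{3e}{\log n}\Big)^k=o(1).$$

Cauchy–Schwarz, applied to $\Lambda_{\le D}-1$ and $F-\mathbb E_{\mathbb Q}F$, completes the proof. □

## References

[1] S. A. Kesanapalli and B. N. Bharath. Federated algorithm with an exponential weighted average approach: Fed-Exp. 2021.

[2] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. COLT, 2005.

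[3] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265.

[4] A. Ghosh, J. Chung, D. Yin and K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.

[5] M. Werner, L. He, M. Jordan, M. Jaggi and S. P. Karimireddy. Provably personalized and robust federated learning. TMLR, 2023.

[6] D. Alistarh, Z. Allen-Zhu and J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

[7] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. STOC, 2017.

[8] A. Das, A. Jain, W. Kong and R. Sen. Efficient list-decodable regression using batches. ICML, 2023.

[9] Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.

[10] J.-B. Fermanian, B. Le Bars and A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233.

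[11] S. Labbi, P. Mangold and E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555.

[12] K. K. Patel, L. Wang, A. Saha and N. Srebro. Federated online and bandit convex optimization. ICML, 2023.

[13] H. Sahu, P. Jawanpuria and P. Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336.

[14] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[15] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[16] T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. NIPS, 2016.

[17] M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[18] D. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. COLT, 2018.

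[19] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. STOC, 2009.

[20] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[21] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. 2019.

[22] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[23] S. Sarao Mannelli, F. Krzakala, P. Urbani and L. Zdeborová. Passed & spurious: Descent algorithms and local minima in spiked matrix-tensor models. ICML, 2019.
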